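\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[UKenglish]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\NS}[1]{\mathcal{N}_\succeq^{#1}}
\newcommand{\symm}{\textnormal{Sym}}
\newcommand{\skeww}{\textnormal{Skew}}
\newcommand{\rank}{\textnormal{rank}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A short proof for the minimum-norm solution of the\\
non-symmetric semidefinite Procrustes problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $X,B\in\R^{n\times m}$, the non-symmetric positive semidefinite Procrustes
(NSPSDP) problem asks for the best least-squares fit $AX\approx B$ such that
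$A+A^\top$ is positive semidefinite. Gillis and Sicilia (Linear Algebra Appl.,
2025) proved that a solution always exists, described all the solutions, and
expressed the one of minimum Frobenius norm through the unique minimizer of a
quartic function. They also showed that its symmetric part has the least
possible rank and that its skew-symmetric part has rank at most $2\,\rank(X)$.
We prove all these statements with two elementary tools: completing a square,
and the uniqueness of the nearest point in a closed convex set. The longest
step of the original proof, the analysis of the quartic function, is not
needed. Up to a constant, this function is the squared norm of a solution, and
it inherits its unique minimizer from the convex set of solutions.
\end{abstract}

\noindent\textbf{Keywords.} Procrustes problem, positive semidefinite symmetric
part, minimum norm, minimum rank.

\noindent\textbf{AMS subject classification.} 15A29, 65F20, 90C22.

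\section{Introduction}

When no matrix $A$ of a prescribed class satisfies $AX=B$, for given data
$X,B\in\R^{n\times m}$, one looks instead for the member of the class with the
smallest residual. This is known as a Procrustes problem. The class considered
here is
\[
 \NS{n}:=\{A\in\R^{n\times n}: A+A^\top\succeq 0\}
 =\{A\in\R^{n\times n}: z^\top Az\geq 0 \text{ for all } z\in\R^n\},
\]
where $\succeq$ is the positive semidefinite order. It leads to the
non-symmetric positive semidefinite Procrustes (NSPSDP) problem
\begin{equation}
 \tag{\ensuremath{\mathcal{NP}}}\label{prob}
 \inf_{A\in\NS{n}}\|AX-B\|_F^2,
\end{equation}
with $\|\cdot\|_F$ the Frobenius norm.

Problem~\eqref{prob} was introduced in \cite{krislock,klvps} to estimate the
compliance of deformable objects from measurements. Adapting the treatment of
the symmetric case in \cite{gillissharma}, Baghel et al.~\cite{baghel} reduced
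it to a problem of order $r=\rank(X)$. In the symmetric case the infimum need
not be attained. Gillis and Sicilia~\cite{gs} corrected the analogous claim of
\cite{baghel} by proving that \eqref{prob} always has a solution, and they
determined the whole solution set \cite[Theorem~3.1]{gs}. They then identified
its element of minimum norm and bounded the ranks of its symmetric and
skew-symmetric parts \cite[Theorem~3.4]{gs}. We know of no other proof of these
two theorems.

Among related works, the exact equation $AX=B$ over the complex analogue of
$\NS{n}$ is solved in \cite{wucain,dissipative}. For the residual
$X^\top AX-B$ over $\NS{n}$, Xie and Zhang~\cite{xiezhang} gave the general
least-squares solution and showed that exactly one solution is nearest to a
given matrix.

\subsection{Contributions and outline of the paper}

We give a shorter, self-contained proof of both theorems of \cite{gs}, for
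arbitrary $X$ and $B$. There are two simplifications.

First, we work with the quadratic form of the unknown matrix and do not split
the matrix into symmetric and skew-symmetric blocks. A single substitution in
this form gives the feasibility conditions and, at the same time, a
parametrization of the solutions.

Second, we reverse the argument for the minimum norm. In \cite{gs}, a quartic
function $f$ is shown to have a unique minimizer by means of matrix convexity,
and the minimum-norm solution is deduced from it. But the solution set is
closed and convex, so it has a unique element of minimum norm as soon as it is
non-empty. The statement about $f$ follows from this, with no study of $f$.

The theorems, the parameter $Y$ and the function $f$ are due to Gillis and
Sicilia, and we keep their notation. The splitting \eqref{eq:residual} of the
residual comes from \cite{gillissharma,baghel}. Completing the square is the
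textbook way to derive a Schur complement \cite[Appendix~A.5.5]{boyd}, and
projecting onto a solution set is a standard device for matrix equations. Our
contribution is to show that these tools suffice.

Section~\ref{sec:overview} sets up the reduced problem and summarizes the
existing proof. Section~\ref{sec:new} contains the new one.

\section{An overview of the semi-analytical approach}
\label{sec:overview}

We write $\symm(A)=\frac12(A+A^\top)$ and $\skeww(A)=\frac12(A-A^\top)$. Blocks
with no rows or no columns are allowed, with the usual conventions, so that
extreme values of the ranks need no separate treatment. The description of
$\NS{n}$ by the inequalities $z^\top Az\geq0$ shows that it is closed, convex
and invariant under orthogonal similarity, and that the leading $r\times r$
block of any of its elements lies in $\NS{r}$.

\subsection{The reduced problem}
\label{sec:reduced}

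The only fact from convex analysis that we need is the classical nearest point
theorem.

\begin{lem}\label{lem:nearest}
A non-empty closed convex subset of $\R^{p\times q}$ has exactly one element
nearest, in the Frobenius norm, to a given matrix.
\begin{proof}
A nearest element exists, because the intersection of the set with a large
closed ball is non-empty and compact. If there were two, their midpoint would
belong to the set and would be strictly nearer, by the parallelogram law.
\end{proof}
\end{lem}

Let $r=\rank(X)$ and fix a singular value decomposition
\[
 X=U\begin{pmatrix}\Sigma_1&0\\0&0\end{pmatrix}V^\top,\qquad
 U=\begin{pmatrix}U_1&U_2\end{pmatrix},\qquad
 V=\begin{pmatrix}V_1&V_2\end{pmatrix},
\]
where $\Sigma_1\in\R^{r\times r}$ is invertible and $U_1$, $V_1$ have $r$
columns. The linear map $A_{11}\mapsto A_{11}\Sigma_1$ is invertible, so it
sends $\NS{r}$ bijectively onto a closed convex set. By
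Lemma~\ref{lem:nearest}, the reduced problem has a unique solution
\[
 \hat A_{11}:=\argmin_{A_{11}\in\NS{r}}\|A_{11}\Sigma_1-U_1^\top BV_1\|_F^2 .
\]
Set $Z:=U_2^\top BV_1\Sigma_1^{-1}$, $\hat H_{11}:=\symm(\hat A_{11})\succeq0$
and $s:=\rank(\hat H_{11})\leq r$. The spectral theorem gives an orthogonal
matrix $\begin{pmatrix}W_1&W_2\end{pmatrix}$, with $W_1\in\R^{r\times s}$, and
a positive definite diagonal matrix $\Lambda\in\R^{s\times s}$ such that
\[
 \hat H_{11}=W_1\Lambda W_1^\top .
\]
The columns of $W_2$ span $\ker(\hat H_{11})$, and the Moore--Penrose inverse
of $\hat H_{11}$ is $\hat H_{11}^\dagger=W_1\Lambda^{-1}W_1^\top$. Finally, for
$Y\in\R^{(n-r)\times s}$ and $\Delta\in\R^{(n-r)\times(n-r)}$, define
\begin{align}
 F(Y,\Delta)&:=\begin{pmatrix}
  \hat A_{11}&(YW_1^\top-Z)^\top\\[2pt]
  Z&\frac14Y\Lambda^{-1}Y^\top+\Delta
 \end{pmatrix},\label{eq:F}\\[4pt]
 f(Y)&:=\|YW_1^\top-Z\|_F^2+\frac1{16}\|Y\Lambda^{-1}Y^\top\|_F^2 .
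 \label{eq:f}
\end{align}

\subsection{The existing proof}
\label{sec:old}

For comparison, we list the steps of the proof in \cite{gs} that come after the
reduced problem. None of the results cited in this list is used below.
\begin{enumerate}
 \item The matrix $U^\top AU$ is described by six blocks, three for its
 symmetric part and three for its skew-symmetric part. Albert's
 criterion~\cite{albert} turns feasibility into conditions on these blocks. One
 of them, a kernel inclusion, is dropped to obtain a lower bound and is later
 restored \cite[Theorems~2.5 and~3.1]{gs}.
 \item A further lemma removes the kernel inclusion by introducing $Y$
 \cite[Lemma~3.2]{gs}.
 \item The function $f$ is shown to have a unique minimizer
 \cite[Lemma~3.3]{gs}. This combines five facts: the strict convexity of its
 quadratic term, the monotonicity of $P\mapsto\textnormal{trace}(P^2)$ on
 positive semidefinite matrices, the convexity of trace functions
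 \cite[Theorem~2.10]{carlen}, the operator convexity of
 $Y\mapsto Y\Lambda^{-1}Y^\top$, and the boundedness of the level sets of $f$.
 \item The skew-symmetric and symmetric parts of the trailing block are
 optimized in turn, the latter by \cite[Lemma~3]{baghel}. Minimality of the
 rank is obtained from another Schur complement \cite[Theorem~3.4]{gs}.
\end{enumerate}

\section{A new proof for the NSPSDP problem}
\label{sec:new}

We begin with the existence and the description of the solutions. The following
statement comprises Theorem~3.1 and Lemma~3.2 of \cite{gs}.

\begin{thm}\label{thm:solutions}
Let $X,B\in\R^{n\times m}$, with the notation of Section~\ref{sec:reduced}. The
infimum in \eqref{prob} is attained and equals
\[
 \mu:=\|\hat A_{11}\Sigma_1-U_1^\top BV_1\|_F^2+\|BV_2\|_F^2 .
\]
Moreover, for $F\in\R^{n\times n}$, the following are equivalent.
\begin{enumerate}
 \item[(a)] The matrix $A=UFU^\top$ solves \eqref{prob}.
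 \item[(b)] $F=F(Y,\Delta)$ for some $Y\in\R^{(n-r)\times s}$ and
 $\Delta\in\NS{n-r}$.
 \item[(c)] $F=\begin{pmatrix}\hat A_{11}&M^\top\\Z&N+G\end{pmatrix}$, where
 $N$ is symmetric, $G$ is skew-symmetric, and
 \[
  \ker(\hat H_{11})\subseteq\ker(Z+M),\qquad
  N\succeq\tfrac14(Z+M)\hat H_{11}^\dagger(Z+M)^\top .
 \]
\end{enumerate}
\begin{proof}
Let $F_{11}\in\R^{r\times r}$ and $F_{21}$ form the first block column of $F$.
Summing the squared norms of the blocks of $U^\top(AX-B)V$ gives
\begin{equation}\label{eq:residual}
 \|AX-B\|_F^2=\|F_{11}\Sigma_1-U_1^\top BV_1\|_F^2
 +\|(F_{21}-Z)\Sigma_1\|_F^2+\|BV_2\|_F^2 .
\end{equation}
If $A\in\NS{n}$, then $F_{11}\in\NS{r}$. Hence \eqref{eq:residual} is at least
$\mu$, with equality if and only if
\begin{equation}\label{eq:column}
 F=\begin{pmatrix}\hat A_{11}&M^\top\\Z&D\end{pmatrix}
 \quad\text{for some $M$ and $D$.}
\end{equation}

It remains to decide which matrices \eqref{eq:column} lie in $\NS{n}$. Put
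\[
 Y=(Z+M)W_1,\qquad E=(Z+M)W_2,\qquad \Delta=D-\tfrac14Y\Lambda^{-1}Y^\top .
\]
The map $(M,D)\mapsto(Y,E,\Delta)$ is a bijection, with
$Z+M=YW_1^\top+EW_2^\top$. For $z=(x,y)\in\R^r\times\R^{n-r}$, we complete the
square by the invertible change of variables $(u,v,y)\mapsto(x,y)$ given by
$x=W_1\bigl(u-\frac12\Lambda^{-1}Y^\top y\bigr)+W_2v$:
\begin{equation}\label{eq:square}
 z^\top Fz=x^\top\hat H_{11}x+y^\top(Z+M)x+y^\top Dy
 =u^\top\Lambda u+y^\top Ev+y^\top\Delta y .
\end{equation}
The last expression is affine in $v$, and $\Lambda$ is positive definite. It is
therefore non-negative for all $u,v,y$ if and only if $E=0$ and
$\Delta\in\NS{n-r}$. Thus the feasible matrices of the form \eqref{eq:column}
are exactly those in (b). There is at least one, namely $F(0,0)$, so the value
$\mu$ is attained and (a) is equivalent to (b).

Statement (c) expresses the same two conditions with $N=\symm(D)$ and
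$G=\skeww(D)$. Indeed, $E=0$ is the kernel inclusion, and
$\symm(\Delta)=N-\frac14(Z+M)\hat H_{11}^\dagger(Z+M)^\top$.
\end{proof}
\end{thm}

\subsection{The solution of minimum norm}

By Theorem~\ref{thm:solutions}, the solution set of \eqref{prob} is
$U\mathcal FU^\top$, where
\[
 \mathcal F:=\{F(Y,\Delta): Y\in\R^{(n-r)\times s},\ \Delta\in\NS{n-r}\}.
\]
Although this parametrization is not linear, $\mathcal F$ is closed and convex:
it is the intersection of $\NS{n}$ with the affine space \eqref{eq:column}. This
observation leads directly to Theorem~3.4 of \cite{gs}.

\begin{thm}\label{thm:minnorm}
The function $f$ in \eqref{eq:f} has a unique global minimizer $Y_\star$, and
\[
 A_\star:=U\begin{pmatrix}
  \hat A_{11}&(Y_\star W_1^\top-Z)^\top\\[2pt]
  Z&\frac14Y_\star\Lambda^{-1}Y_\star^\top
 \end{pmatrix}U^\top
\]
is the unique solution of \eqref{prob} of minimum Frobenius norm. Furthermore,
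every solution $A$ of \eqref{prob} satisfies $\rank(\symm(A))\geq s$, while
\[
 \rank(\symm(A_\star))=s,\qquad \rank(\skeww(A_\star))\leq 2r .
\]
\begin{proof}
Orthogonal similarity preserves the norms and ranks in question, so we work in
$\mathcal F$. Let $\kappa=\|\hat A_{11}\|_F^2+\|Z\|_F^2$, and let
$c_1,\dots,c_s$ be the columns of $C=\frac12Y\Lambda^{-1/2}$. The trailing
block of \eqref{eq:F} is $\sum_jc_jc_j^\top+\Delta$. Expanding its squared norm
gives, for $\Delta\in\NS{n-r}$,
\begin{equation}\label{eq:norm}
 \|F(Y,\Delta)\|_F^2=\kappa+f(Y)+\|\Delta\|_F^2
 +2\sum_{j=1}^s\underbrace{c_j^\top\Delta c_j}_{\geq0}.
\end{equation}
By Lemma~\ref{lem:nearest}, $\mathcal F$ has a unique element
$F(Y_\star,\Delta_\star)$ of minimum norm. Since $F(Y_\star,0)$ also belongs to
$\mathcal F$, \eqref{eq:norm} forces $\Delta_\star=0$. If $Y\neq Y_\star$, then
$YW_1^\top\neq Y_\star W_1^\top$, so $F(Y,0)$ is a different element of
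$\mathcal F$ and has a strictly larger norm. By \eqref{eq:norm}, this means
that $f(Y)>f(Y_\star)$.

The symmetric part of any $F\in\mathcal F$ contains $\hat H_{11}$ as a
submatrix, so its rank is at least $s$. Equality holds when $\Delta=0$, because
\[
 \symm(F(Y,0))=LL^\top,\qquad
 L=\begin{pmatrix}W_1\Lambda^{1/2}\\C\end{pmatrix}\in\R^{n\times s}.
\]
Finally, the trailing block of $\skeww(F(Y,0))$ is zero. All its non-zero
entries thus lie in the first $r$ rows or in the first $r$ columns, and its
rank is at most $2r$.
\end{proof}
\end{thm}

\subsection{Two remarks on the quartic function}

Both theorems are now proved. The convexity of $f$ played no role, but it
matters for the gradient method that computes $Y_\star$ in \cite{gs}. It too
can be read off from the convexity of $\mathcal F$.

\begin{rem}
Let $t\in[0,1]$, $Y_t=(1-t)Y_0+tY_1$ and $F_t=(1-t)F(Y_0,0)+tF(Y_1,0)$. Then
$F_t\in\mathcal F$, and its upper right block shows that $F_t=F(Y_t,\Delta)$
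for some $\Delta\in\NS{n-r}$. By \eqref{eq:norm},
\[
 \kappa+f(Y_t)\leq\|F_t\|_F^2
 =(1-t)\|F_0\|_F^2+t\|F_1\|_F^2-t(1-t)\|F_0-F_1\|_F^2 .
\]
Since $\|F_0-F_1\|_F\geq\|(Y_0-Y_1)W_1^\top\|_F=\|Y_0-Y_1\|_F$, we obtain
\[
 f(Y_t)\leq(1-t)f(Y_0)+tf(Y_1)-t(1-t)\|Y_0-Y_1\|_F^2 .
\]
So $f$ is strongly convex, which recovers the rest of
\textnormal{\cite[Lemma~3.3]{gs}}. This is an instance of the principle that
partial minimization preserves convexity
\textnormal{\cite[Section~3.2.5]{boyd}}.
\end{rem}

One might hope to avoid $f$ altogether by taking $Y=0$. The solution
$UF(0,0)U^\top$ appears in \cite{gs} and, for the exact equation $AX=B$,
already in \cite{dissipative}. Theorem~3.2(2) of the arXiv version of
\cite{dissipative} states that it has minimum norm, but this fails in general.

\begin{rem}
For $X=(1,0)^\top$ and $B=(1,1)^\top$ we may take $U=I$ and
$\hat A_{11}=Z=W_1=\Lambda=1$. The matrices
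\[
 F(0,0)=\begin{pmatrix}1&-1\\1&0\end{pmatrix},\qquad
 F(1,0)=\begin{pmatrix}1&0\\1&\frac14\end{pmatrix}
\]
both lie in $\NS{2}$ and map $X$ to $B$. Their squared norms are $3$ and
$33/16$, respectively.
\end{rem}

\section{Conclusion}

We derived the theorems of Gillis and Sicilia on the NSPSDP problem from the
three identities \eqref{eq:residual}, \eqref{eq:square} and \eqref{eq:norm},
together with the nearest point theorem. In terms of Section~\ref{sec:old},
steps~1 and~2 reduce to the splitting of the residual and one substitution
(Theorem~\ref{thm:solutions}). Step~3 disappears, and step~4 reduces to one
expansion of a norm and an inspection of the blocks
(Theorem~\ref{thm:minnorm}).

\end{document}
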